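# The sharp entropy coefficient for the covariance deficit of Lorentzian count laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the covariance deficit can control the relative entropy of a homogeneous Lorentzian count law from its matching multinomial law. Let k be the degree and T the trace of the normalized deficit. Schubr proved the bound $(\log k+O(1))T$ and gave an example that left a factor of two undecided. We prove that the optimal coefficient of T, over all numbers of categories, is $\frac12\log(\pi k/2)+o(1)$ as $k\to\infty$. Laws with $T>0$ whose relative entropy is at least $\frac T2\log k-O(T)$ are rigid: along a subsequence, their deficits approach projections onto block-constant functions, so their traces approach integers. At every degree, the relative entropy is at most $\frac T2\log\frac{k}{1+T}+O(T)$. For the real-stable subclass we prove an exact inequality of Bregman type. It shows that balanced deterministic counts maximize the relative entropy at every degree and every integer trace.

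**Keywords.** Lorentzian polynomials; real-stable polynomials; covariance deficit; relative entropy; multinomial approximation; permutation mixtures.

**2020 Mathematics Subject Classification.** Primary 60E15; Secondary 62B10, 94A17.

## 1 Introduction

Consider a random vector $A=(A_1,\dots,A_m)$ of nonnegative integers summing to k. Put $q=\mathbb EA/k$, $Q=\operatorname{diag}(q)$ and $u=\sqrt q$, and discard categories of mean zero. We compare the normalized covariance deficit with the relative entropy from the multinomial law of the same mean:

$$D=I-uu^T-\frac1kQ^{-1/2}\operatorname{Cov}(A)Q^{-1/2},\qquad T=\operatorname{tr}D,\qquad \mathcal E=\mathrm{KL}(\mathcal L(A)\,\|\,\mathrm{Mult}(k,q)).$$

Let $c_k$ be the least number such that $\mathcal E\le c_kT$ whenever the generating polynomial of A is Lorentzian of degree k. Schubr [14] asked how $c_k$ grows, and proved in Theorem 7.1 and Proposition 7.4 of that article that

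$$\log\frac{2^k}{\binom k{k/2}}\le c_k\le \frac{k(H_k-1)}{k-1}=\log k+O(1).$$

Here $H_k$ is the harmonic number, and the lower bound is for even k. The two sides differ asymptotically by a factor of two. We show that the lower bound is correct, including its constant term.

Products of linear forms with nonnegative coefficients form a well-studied subclass. If the labels are drawn independently from $\nu_1,\dots,\nu_k$, then $\mathcal E$ is the relative entropy of their permutation mixture from the iid law, and $T=k^{-1}\sum_j\chi^2(\nu_j\|q)$. Tang and Polyanskiy [15] bound this entropy for fixed finite channels. Han and Niles-Weed [8] bound the larger $\chi^2$ divergence independently of k, under overlap or small-capacity assumptions. Liang and Han [11, Theorem 1.7] add a bound with logarithmic dependence on k and an unspecified universal factor. Our bounds need no overlap, cover laws without a factorization, and identify sharp constants. They do not replace those degree-free bounds.

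For general Lorentzian laws, Ercan [7] and Kortchemski [10] compare entropies at different subsampling levels. Those inequalities do not involve the covariance deficit.

The starting point of our proof is taken from [14]: reveal the balls in random order and control the covariance of the predictive law. This is a localization scheme in the sense of Chen and Eldan [6]. The factor of two is lost when each predictive entropy is replaced by a $\chi^2$ divergence. A Taylor expansion alone does not recover it, because predictive likelihood ratios can be far from one on rare categories and in the last draws.

The contribution has three steps. A concave potential bounds the sum of all Taylor errors by $O(T)$. A second-order subsampling inequality then forces a near-extremal deficit to be close to a projection. Finally, a change of measure shows that this projection comes from a partition of the categories, which determines the entropy of the last draws.

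For real-stable laws a separate argument gives an exact result. It compares predictive probabilities with samples from the roots of a marginal polynomial. The resulting random-order functional is the one in Radhakrishnan's proof [12] of Bregman's permanent bound [5], studied for general weights by Anari and Rezaei [3] and recently in [13].

## 2 Model and extremal bounds

Throughout, $p(z)=\mathbb Ez^A$ is homogeneous of degree $k\ge2$ and Lorentzian in the sense of Brändén and Huh [4]. The law is *real stable* if p has no zero with all coordinates in the open upper half-plane. Real-stable laws are Lorentzian.

We identify D with the self-adjoint operator $Q^{-1/2}DQ^{1/2}$ on $L^2(q)$, and write

$$d_i=D_{ii}/q_i,\qquad T=\sum_iq_id_i,\qquad \Delta=\operatorname{tr}(D-D^2).$$

The letter C denotes an absolute constant that may change between occurrences.

Set $g(a)=\log a!-a\log a+a$ for integers $a\ge1$, and interpolate linearly. The increments $1-a\log(1+1/a)$ decrease, so g is concave. Hence

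$$G_k(t)=(1+t)\,g\Big(\frac k{1+t}\Big)-g(k),\qquad 0\le t\le k-1,$$

is concave and piecewise linear, with $G_k(0)=0$.

A deterministic count with positive entries $a_0,\dots,a_\rho$ is real stable. It has $T=\rho$ and $\mathcal E=\sum_jg(a_j)-g(k)$. Call it *balanced* if its entries differ by at most one; then $\mathcal E=G_k(\rho)$. For fixed $\rho$, Stirling's formula gives

$$G_k(\rho)=\frac\rho2\log(2\pi k)-\frac{1+\rho}2\log(1+\rho)+o(1).\tag{1}$$

**Theorem 2.1 (Optimal coefficient).** *As $k\to\infty$,*

$$c_k=\tfrac12\log(\pi k/2)+o(1).\tag{2}$$

*Moreover, for every fixed $T_0$ there are numbers $\varepsilon_k\to0$ such that every Lorentzian count law of degree k with $T\le T_0$ satisfies*

$$\mathcal E\le\frac T2\log(2\pi k)-\frac{1+T}2\log(1+T)+\varepsilon_kT.\tag{3}$$

By (1), the bound (3) is attained up to $o(1)$ at each fixed integer trace.

**Theorem 2.2 (Bounds at every degree).** *Every Lorentzian count law satisfies*

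$$\mathcal E\le\frac12\sum_iq_id_i\log\frac k{1+d_i}+CT\le\frac T2\log\frac k{1+T}+CT.\tag{4}$$

*If $T>0$, then also*

$$\mathcal E\le\Big(\frac T2-\frac{\Delta^2}{864\,T}\Big)\log k+CT.\tag{5}$$

Since $g(x)=\frac12\log x+O(1)$, balanced counts attain (4) up to $O(T)$ for all integers $1\le T\le k-1$.

**Theorem 2.3 (Rigidity).** *Fix $L>0$. Consider Lorentzian count laws with $k\to\infty$, $T>0$ and*

$$\mathcal E\ge\tfrac T2\log k-LT.\tag{6}$$

*Along a subsequence, there are an integer $\rho\ge1$, a positive probability vector $(\alpha_0,\dots,\alpha_\rho)$, and partitions of the categories into $\rho+1$ blocks with the following properties.*

1. *The q-masses of the blocks converge to $\alpha_0,\dots,\alpha_\rho$.*
2. *The trace-norm distance from D to the orthogonal projection onto centered block-constant functions tends to zero. In particular, $T\to\rho$.*
3. $\limsup\big(\mathcal E-\frac T2\log(2\pi k)\big)\le\frac12\sum_j\log\alpha_j$.

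**Theorem 2.4 (Exact real-stable bound).** *Every real-stable count law of degree $k\ge2$ satisfies*

$$\mathcal E\le\sum_iq_iG_k(d_i)\le G_k(T).\tag{7}$$

*Thus balanced deterministic counts maximize $\mathcal E$ among real-stable laws of a given degree and integer trace. Among real-stable laws with $T\ge1$, the optimal coefficient of T is exactly $G_k(1)$.*

**Remark 2.5 (Multiaffine laws).** If A takes values in $\{0,1\}^m$, then $d_i=k-1$. In that case (7) says that the Shannon entropy of A is at least $\sum_i\mu_i\log(1/\mu_i)$, where $\mu_i=\mathbb EA_i$. Anari, Oveis Gharan and Vinzant [2] proved this case for all log-concave generating polynomials.

## 3 Predictive laws and their increments

Let $X_1,\dots,X_k$ be the labels of the balls in uniform random order. Put $\mathcal F_n=\sigma(X_{n+1},\dots,X_k)$, so that n counts the labels still hidden. For $1\le n\le k$, let $\pi_n$ be the law of $X_1$ given $\mathcal F_n$, and set

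$$Z_n(i)=\pi_n(i)/q_i,\qquad \chi_n=\mathbb E\chi^2(\pi_n\|q),\qquad \varphi(z)=z\log z-z+1.$$

The ordering given the count is uniform under both laws being compared. The chain rule therefore gives

$$\mathcal E=\sum_{n=1}^k\mathbb E\,\mathrm{KL}(\pi_n\|q)=\sum_iq_i\sum_{n=1}^k\mathbb E\varphi(Z_n(i)).\tag{8}$$

We use the following known facts. Part (a) comes from [4, Corollary 2.11]. Parts (b)–(d) are Lemmas 3.1, 3.2 and 4.1 and Proposition 7.3 of [14]; part (c) is the count form of the spectral gap in [1].

**Lemma 3.1 (Structural input).** *A Lorentzian count law of degree $k\ge2$ has the following properties.*

*(a) The histogram of any fixed set of positions is Lorentzian. So is its conditional law given all the other labels.*

*(b) One has $0\preceq D\preceq I$, $Du=0$ and $0\le d_i\le k-1$. The law of $(X_1,X_2)$ is $qq^T-Q^{1/2}DQ^{1/2}/(k-1)$. In particular, $\operatorname{Var}\sum_ay(X_a)\le k\,\mathbb Ey(X_1)^2$ for every function y.*

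*(c) For every function f, $\operatorname{Var}f(A)\le k\,\mathbb E\operatorname{Var}(f(A)\mid X_2,\dots,X_k)$.*

*(d) For $y\in L^2(q)$ and $1\le n\le k$,*

$$\operatorname{Var}\mathbb E[y(X_1)\mid\mathcal F_n]\le\frac{k-n}{(k-1)n}\langle y,Dy\rangle.$$

Fix a category i, and suppress it in $Z_n(i)$ and $d=d_i$. For $2\le n\le k$ define

$$K_n=Z_n^2-q_i^{-2}\,\mathbb P(X_1=X_2=i\mid\mathcal F_n),\qquad \delta_n=Z_{n-1}-Z_n.$$

**Lemma 3.2 (One-ball increments).** *For $2\le n\le k$, one has $\mathbb E[\delta_n\mid\mathcal F_n]=0$ and*

$$\delta_n^2\le K_n\le Z_n^2,\qquad \mathbb E[\delta_n^2\mid\mathcal F_n]\le\frac{K_n}{n-1},\qquad \mathbb EK_n=\frac d{k-1}+\operatorname{Var}Z_n\le\frac d{n-1}.\tag{9}$$

*For $n\ge3$, one also has $\mathbb E[K_{n-1}\mid\mathcal F_n]\le K_n+K_n/(n-1)$.*

*Proof.* Condition on $\mathcal F_n$, and work on the support of $\pi=\pi_n$. Outside it, $Z_n$, $K_n$ and $\delta_n$ vanish. Let $D'$ and $J'$ be the deficit and pair law of the hidden count. By Lemma 3.1,

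$$\Gamma:=\pi\pi^T-J'=\frac{\operatorname{diag}(\pi)^{1/2}D'\operatorname{diag}(\pi)^{1/2}}{n-1}\succeq0,\qquad \Gamma_{jj}\le\pi_j^2.$$

We have $K_n=\Gamma_{ii}/q_i^2$, and $\delta_n=-\Gamma_{ij}/(q_i\pi_j)$ when $X_n=j$. The inequality $\Gamma_{ij}^2\le\Gamma_{ii}\Gamma_{jj}$ gives the first assertion in (9), and $D'^2\preceq D'$ gives the second. The third follows from Lemma 3.1(b) and (d). Finally, both Z and $Z^2-K$ are martingales as n decreases. Hence $\mathbb E[K_{n-1}\mid\mathcal F_n]=K_n+\mathbb E[\delta_n^2\mid\mathcal F_n]$. □

## 4 Predictive entropy with coefficient one half

The function $\psi(x)=x/(1+\sqrt x)$ is increasing and concave on $[0,\infty)$. Put $\omega(x)=\psi(x)-x\psi'(x)$, so that

$$\omega(s^2)=\frac{s^3}{2(1+s)^2}\ge\frac18\min\{s^3,s\}.\tag{10}$$

Define $b_1=0$ and $b_n=(n-1)\mathbb E\psi(K_n)$ for $2\le n\le k$.

**Lemma 4.1 (Concave potential).** *For $2\le n\le k$,*

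$$\mathbb E\omega(K_n)\le b_n-b_{n-1},\qquad b_n\le\min\{d,\sqrt{d(n-1)}\}.$$

*Proof.* For $n\ge3$, the tangent inequality for $\psi$ and Lemma 3.2 give

$$(n-2)\mathbb E[\psi(K_{n-1})\mid\mathcal F_n]\le(n-2)\psi(K_n)+K_n\psi'(K_n)=(n-1)\psi(K_n)-\omega(K_n).$$

For $n=2$, use $\omega\le\psi$. The second bound follows from $\psi(x)\le\min\{x,\sqrt x\}$ and (9). □

**Proposition 4.2 (Summable Taylor error).** *For $1\le N\le k$,*

$$\sum_{n=N}^k\mathbb E\varphi(Z_n)\le\frac12\sum_{n=N+1}^k\frac{n-N}{(n-1)^2}\,b_n+412\,(d-b_N).\tag{11}$$

*Proof.* Any sequence with $x_k=0$ satisfies

$$\sum_{n=N}^kx_n=\sum_{n=N+1}^k(n-N)(x_{n-1}-x_n).\tag{12}$$

At a given step write $Z=Z_n$, $\delta=\delta_n$ and $s=\sqrt{K_n}$, so that $|\delta|\le s\le Z$.

We first control the lower tail through the convex function $\tau(z)=(1-z)_+^3$. We claim that

$$0\le(n-1)\mathbb E[\tau(Z+\delta)-\tau(Z)\mid\mathcal F_n]\le\tfrac12\tau(Z)+48\,\omega(s^2).\tag{13}$$

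The lower bound is Jensen's inequality. If $s\le1$, Taylor's formula and (9) bound the middle expression by $3(1-Z)_+s^2+3s^3\le\frac12\tau(Z)+6s^3$. If $s>1$, then $Z>1$, $\tau(Z)=0$ and $\tau(Z+\delta)\le\delta^2/Z^2$. The middle expression is then at most one. In both cases (10) gives (13).

Apply (12) to $\mathbb E\tau(Z_n)$, and use $n-N\le n-1$ and Lemma 4.1. Absorbing the terms $\frac12\tau$ into the left side yields

$$\sum_{n=N}^k\mathbb E\tau(Z_n)\le96\,(d-b_N).\tag{14}$$

For $Z>0$ we have $\varphi(Z+\delta)-\varphi(Z)-\delta\log Z=Z\varphi(1+\delta/Z)$. The power series of $\varphi(1+x)$ shows that it is at most $(x^2+|x|^3)/2$ on $[-1,1]$. Therefore

$$(n-1)\mathbb E[\varphi(Z+\delta)-\varphi(Z)\mid\mathcal F_n]\le\frac{s^2}{2Z}+\frac{s^3}{2Z^2}\le\frac12\psi(s^2)+28\,\omega(s^2)+4\tau(Z).\tag{15}$$

The last inequality has three cases.

- If $Z<1/2$, the middle expression is at most $Z\le4\tau(Z)$.
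- If $s\ge1$, it is at most $s\le8\omega(s^2)$.
- Otherwise it is at most $\frac12s^2+s^2(1-Z)_++2s^3$. Now use $s^2\le\psi(s^2)+s^3$ and $s^2(1-Z)_+\le s^3+\tau(Z)$.

When $Z=0$ the increment vanishes. Apply (12) to $\mathbb E\varphi(Z_n)$, and insert (15), (14) and Lemma 4.1. □

Let $B_n=\sum_iq_ib_n(i)$. Lemma 4.1 and (9) give

$$0=B_1\le\dots\le B_k\le T,\qquad B_n\le(n-1)\Big(\frac T{k-1}+\chi_n\Big).\tag{16}$$

Averaging (11) over the categories, with $N=1$, gives

$$\mathcal E\le\frac12\sum_{n=2}^k\frac{B_n}{n-1}+412\,T.\tag{17}$$

*Proof of (4).* For $0\le d\le k-1$, splitting the sum at $j=d$ gives

$$\sum_{j=1}^{k-1}\frac{\min\{d,\sqrt{dj}\}}j\le2d+d\Big(1+\log\frac k{\lfloor d\rfloor+1}\Big)\le d\log\frac k{1+d}+4d.$$

Combine this with (17) and Lemma 4.1. The second inequality in (4) follows from convexity of $d\log(1+d)$. □

## 5 A second-order subsampling inequality

The next lemma says that a small subsample predicts a function mainly through its one-ball projections. It is related to the higher-order decompositions of Kaufman and Oppenheim [9]. Its pair-variance step uses the one-ball increment of [14, Theorem 5.1].

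**Lemma 5.1 (Variance profile).** *Let f be a function of a Lorentzian count of degree n, and put $V(r)=\operatorname{Var}\mathbb E[f\mid X_1,\dots,X_r]$. For $0\le r\le n/2$,*

$$V(r)\le rV(1)+12(r/n)^2\operatorname{Var}f.\tag{18}$$

*Proof.* We first show that, for $n\ge3$,

$$V(2)-2V(1)\le\frac{6\operatorname{Var}f}{n(n-2)}.\tag{19}$$

Center f, and put $f_1(X_1)=\mathbb E[f\mid X_1]$. Then $\mathbb E[f\sum_af_1(X_a)]=nV(1)$. Cauchy–Schwarz and Lemma 3.1(b) give $V(1)\le\operatorname{Var}f/n$.

Project orthogonally onto symmetric additive functions of two labels:

$$\mathbb E[f\mid X_1,X_2]=y(X_1)+y(X_2)+M(X_1,X_2).$$

Here M is symmetric, $\mathbb E[M\mid X_1]=0$ and $\mathbb Ey(X_1)=0$. Let $P=\mathbb E(y(X_1)+y(X_2))^2$. Lemma 3.1(b) gives $P\ge2\|y\|^2(n-2)/(n-1)$. Orthogonality gives $P=2\langle f_1,y\rangle\le2\sqrt{V(1)}\,\|y\|$. Hence

$$P\le\frac{2(n-1)}{n-2}V(1)\le2V(1)+\frac{2\operatorname{Var}f}{n(n-2)}.$$

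Next put $U=\sum_{a<b}M(X_a,X_b)$. Apply Lemma 3.1(c), and then part (b) conditionally on $X_1$:

$$\operatorname{Var}U\le n\,\mathbb E\Big(\sum_{b\ge2}M(X_1,X_b)\Big)^2\le n(n-1)\mathbb EM^2.$$

Since $\mathbb E[fU]=\binom n2\mathbb EM^2$, Cauchy–Schwarz gives $\mathbb EM^2\le4\operatorname{Var}f/(n(n-1))$. As $V(2)=P+\mathbb EM^2$, this proves (19).

For $0\le j\le r-2$, apply (19) conditionally on j labels and average. The law of total variance gives

$$V(j+2)-2V(j+1)+V(j)\le\frac{6\operatorname{Var}f}{(n-j)(n-j-2)}\le\frac{24\operatorname{Var}f}{n^2}.$$

Summing twice proves (18). The cases $r\le1$ are immediate. □

*Proof of (5).* Put $\ell=\lfloor k/2\rfloor\ge k/3$. Each $Z_{k-\ell}(i)$ is a function of the histogram of the last $\ell$ labels, which is Lorentzian. Its conditional mean given the last r labels is $Z_{k-r}(i)$. Lemma 3.1 gives

$$\chi_{k-\ell}\le\frac T{k-1},\qquad \chi_{k-1}=\frac{\operatorname{tr}D^2}{(k-1)^2}=\frac{T-\Delta}{(k-1)^2}.$$

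Take $r=\lfloor(k-1)\Delta/(216T)\rfloor\le\ell/2$ and $x=r/(k-1)$. Apply Lemma 5.1 to each $Z_{k-\ell}(i)$ and average over i. With (16), this gives

$$B_{k-r}\le(1-x)\big(T+x(T-\Delta)+108x^2T\big)\le T-\frac{x\Delta}2\le T-\frac{\Delta^2}{432T}+\frac T{2(k-1)}.$$

The same bound holds for every $B_n$ with $n\le k-r$. Insert it into (17), using $B_n\le T$ for the remaining terms and $H_{k-r-1}\ge\log k-1$. □

## 6 Block structure and the constant term

We now prove Theorem 2.3. Fix a sequence satisfying (6). Limits are taken along this sequence, passing to subsequences when needed. Constants $C_L$ depend only on L.

### 6.1 The limiting labels

Comparing (6) with (4) gives $\sum_iq_id_i\log(1+d_i)\le C_LT$. By Jensen's inequality T is bounded. The functions $i\mapsto d_i$ are therefore uniformly integrable under q.

Comparing (6) with (17) gives $\sum_{n=2}^k(T-B_n)/(n-1)\le C_L$. Since $B_n$ is nondecreasing,

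$$T-B_N\le C_L/\log N,\qquad 2\le N\le k.\tag{20}$$

Comparing (6) with (5) gives $\Delta/T\to0$. As $\Delta\ge T(1-\|D\|)$, we get $\|D\|\to1$. Let $\Pi$ be the spectral projection of D for $[1/2,1]$. Its rank is at most $2T$, so we may take it to be a constant $\rho\ge1$. The trace norm of $D-\Pi$ is at most $2\Delta\to0$, and thus $T\to\rho$.

Let $v(i)\in\mathbb R^\rho$ list the values at i of orthonormal eigenfunctions spanning the range of $\Pi$. Then $|v(i)|^2\le2d_i$, so $|v|^2$ is uniformly integrable. We may assume that the law of v under q converges to a law $\nu$ with mean zero and identity covariance.

Put $\xi_n=\mathbb E[v(X_1)\mid\mathcal F_n]$, so that $\Pi Z_n=\xi_n\cdot v$. Lemma 3.1(d), summed over an orthonormal basis of $\ker\Pi$, gives

$$\mathbb E\|Z_n-1-\xi_n\cdot v\|_{L^2(q)}^2\le\operatorname{tr}\big((I-\Pi)D\big)\to0.\tag{21}$$

For fixed n, the relative entropy of $(X_1,\dots,X_n)$ from $q^{\otimes n}$ is at most $\sum_{r<n}\chi_{k-r}$, which tends to zero. Also $|\xi_n|^2$ is uniformly integrable. By a diagonal argument we may assume that, for every n,

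$$(\xi_n,v(X_1),\dots,v(X_n))\ \Rightarrow\ (\zeta_n,Y_1,\dots,Y_n),$$

where the $Y_a$ are iid with law $\nu$. Each of these limits is considered on its own probability space.

**Lemma 6.1 (Limiting predictions).** *The limits have the following properties.*

*(a) $\mathbb E[Y_a\mid\zeta_n]=\zeta_n$ for $a\le n$.*

*(b) $n\,\mathbb E|\zeta_n|^2\ge\rho-C_L/\log n$ for $n\ge2$.*

*(c) If y is bounded, continuous and orthogonal in $L^2(\nu)$ to all affine functions, then $\mathbb E[y(Y_a)\mid\zeta_n,(Y_b)_{b\ne a}]=0$.*

*Proof.* The identity in (a) holds before the limit, and passes to the limit by uniform integrability. By (21), $\chi_n\to\mathbb E|\zeta_n|^2$. Thus (b) follows from (16) and (20).

For (c), the q-mean of $y\circ v$ and the norm of $\Pi(y\circ v)$ tend to zero. Hence $\langle y\circ v,D(y\circ v)\rangle\to0$. Lemma 3.1(d) with one hidden label, together with exchangeability, gives

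$$\mathbb E\big[y(v(X_a))\mid X_b,\ b\ne a,\ b\le k\big]\to0\quad\text{in }L^2.$$

The vector $\xi_n$ is a function of the conditioning labels. Multiply by a bounded continuous function of $\xi_n$ and $(v(X_b))_{b\le n,\,b\ne a}$, take expectations, and pass to the limit. □

**Lemma 6.2 (Simplex rigidity).** *The law $\nu$ is supported on exactly $\rho+1$ points $x_0,\dots,x_\rho$. Their masses $\alpha_j$ satisfy*

$$1+x_j\cdot x_l=\mathbf 1_{j=l}/\alpha_j.\tag{22}$$

*Proof.* Let $f(x)=\theta\cdot x$ with $|\theta|=1$, and suppose that $f^2$ is not $\nu$-almost everywhere affine. On bounded continuous functions, the functional $y\mapsto\int yf^2\,d\nu$ is then not a linear combination of the $\rho+1$ functionals given by 1 and the coordinates. So some y as in Lemma 6.1(c) has $\int yf^2\,d\nu>0$. After multiplying y by a small positive number, we have

$$|y|\le\tfrac12,\qquad \int\frac{f^2}{1+y}\,d\nu=1-c$$

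for some $c>0$ independent of n.

Define

$$\Lambda=\prod_{a\le n}(1+y(Y_a)),\qquad S=\sum_{a\le n}\frac{f(Y_a)}{1+y(Y_a)}.$$

Lemma 6.1(c) removes the factors $1+y$ one at a time from conditional expectations. With part (a), this gives

$$\mathbb E[\Lambda\mid\zeta_n]=1,\qquad \mathbb E[\Lambda S\mid\zeta_n]=nf(\zeta_n).$$

Under the measure weighted by $\Lambda$, the $Y_a$ are iid with law $(1+y)\nu$. The summands of S then have mean zero and variance $1-c$. Conditional Cauchy–Schwarz gives

$$n^2\,\mathbb Ef(\zeta_n)^2\le\mathbb E[\Lambda S^2]=n(1-c).$$

In each direction orthogonal to $\theta$, the second moment of $\zeta_n$ is at most $1/n$, because $\zeta_n=\mathbb E[n^{-1}\sum_aY_a\mid\zeta_n]$. Thus $n\mathbb E|\zeta_n|^2\le\rho-c$ for every n. This contradicts Lemma 6.1(b).

By polarization, the affine functions modulo $\nu$-null sets form an algebra of dimension $\rho+1$. Every coordinate consequently satisfies a nonzero polynomial equation, so the support is finite. The algebra contains the constants and separates points, so it consists of all functions on the support. There are therefore $\rho+1$ atoms. The constant function and the coordinates form an orthonormal basis, and (22) is its completeness relation. □

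### 6.2 The entropy of the last draws

*Proof of Theorem 2.3.* Assign category i to an atom nearest to $v(i)$. The block masses converge to the $\alpha_j$. By uniform integrability, the $L^2(q)$ distance from v to the assigned atom tends to zero. Let $\Pi'$ project onto centered block-constant functions. It eventually has rank $\rho$, and

$$\|\Pi-\Pi'\|_F^2=2\sum_{l=1}^\rho\|(I-\Pi')v_l\|^2\to0.$$

The ranks are bounded, so the first two assertions follow.

Fix n, and let I be an independent label of law q. By (21), $Z_n(I)$ converges in law to $1+\zeta_n\cdot Y$, where $Y\sim\nu$ is independent of $\zeta_n$. Its second moments are bounded and $\varphi$ is subquadratic. Hence

$$\mathbb E\,\mathrm{KL}(\pi_n\|q)\to\sum_j\alpha_j\,\mathbb E\varphi(1+\zeta_n\cdot x_j).$$

Let $R^{(n)}\sim\mathrm{Mult}(n,\alpha)$ be the histogram of $Y_1,\dots,Y_n$. Lemma 6.1(a) and (22) give

$$1+\zeta_n\cdot x_j=\mathbb E\big[R^{(n)}_j/(n\alpha_j)\mid\zeta_n\big].$$

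By Jensen's inequality, the limit above is at most $e_n:=\mathbb E\,\mathrm{KL}(R^{(n)}/n\,\|\,\alpha)$.

These numbers have an exact sum. Write H for Shannon entropy. For a single iid sequence, $H(Y_n\mid R^{(n)})=H(\alpha)-e_n$. Reveal $R^{(N)}$ first, and then $Y_N,\dots,Y_1$. The chain rule and the standard Stirling expansion of multinomial entropy give

$$\sum_{n\le N}e_n=H(R^{(N)})=\frac\rho2\log(2\pi eN)+\frac12\sum_j\log\alpha_j+o(1)\qquad(N\to\infty).\tag{23}$$

For the other draws, average (11) over categories and use (20). For fixed $N\ge2$ and $k\to\infty$,

$$\begin{aligned}\sum_{n=N}^k\mathbb E\,\mathrm{KL}(\pi_n\|q)&\le\frac T2\sum_{j=N}^{k-1}\frac{j-N+1}{j^2}+\frac{C_L}{\log N}\\&\le\frac T2\Big(\log\frac kN-1\Big)+\frac{C_L}{\log N}+o(1),\end{aligned}$$

after enlarging $C_L$. Add the terms $n<N$ and use $T\to\rho$:

$$\limsup\Big(\mathcal E-\frac T2\log k\Big)\le\sum_{n<N}e_n-\frac\rho2(\log N+1)+\frac{C_L}{\log N}.$$

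Letting $N\to\infty$ and using (23) proves the third assertion. □

*Proof of Theorem 2.1.* Every probability vector with $\rho+1$ entries satisfies $\sum_j\log\alpha_j\le-(1+\rho)\log(1+\rho)$.

Laws with $T=0$ have $\mathcal E=0$ by (4). Suppose that, along a sequence with $k\to\infty$ and $0<T\le T_0$, inequality (3) fails with $\varepsilon_k$ replaced by a fixed $\varepsilon>0$. Then (6) holds for some L. Theorem 2.3 gives $T\to\rho\ge1$ along a subsequence, and its third assertion is a contradiction. This proves (3).

The lower bound in (2) is (1) with $\rho=1$. For the upper bound, choose laws with $\mathcal E/T\ge c_k-1/k$. They satisfy (6). Every subsequence therefore has a further subsequence along which

$$\limsup\Big(c_k-\frac12\log(2\pi k)\Big)\le-\frac{1+\rho}{2\rho}\log(1+\rho)\le-\log2.$$

This proves (2). □

Equality in this argument requires $\rho=1$ and $\alpha=(1/2,1/2)$. Thus every sequence with $\mathcal E/T=c_k-o(1)$ has $T\to1$ and two blocks of asymptotically equal mass.

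## 7 Exact bounds for real-stable count laws

Let p be real stable, and fix a category i. Stability and nonnegativity of the coefficients give

$$p(z\mathbf 1-e_i)=\prod_{l=1}^k(z-w_l),\qquad w_1\ge\dots\ge w_k\ge0.$$

Equivalently, $\mathbb E(1+s)^{A_i}=\prod_l(1+sw_l)$. With $\mu_i=kq_i$, this yields

$$\sum_lw_l=\mu_i,\qquad \sum_lw_l^2=\mu_i-\operatorname{Var}A_i=\frac{\mu_i^2(1+d_i)}k.\tag{24}$$

For a vector w, let $S_n$ be a uniform n-subset of its indices, and write $w(S)=\sum_{l\in S}w_l$.

**Lemma 7.1 (Comparison with sampled roots).** *For every continuous convex $\Phi$ on $[0,\infty)$ and $1\le n\le k$,*

$$\mathbb E\Phi(n\pi_n(i))\le W(w):=\mathbb E\Phi(w(S_n)).$$

*Proof.* Fix n and induct on k, allowing categories of mean zero. For $k=n$ there is equality.

For $k>n$, put $r_j(z)=(\partial_jp)(z\mathbf 1-e_i)/p(z\mathbf 1-e_i)$. If $\operatorname{Im}z>0$, all zeros of $t\mapsto p(z\mathbf 1-e_i+te_j)$ lie in the lower half-plane. Hence $\operatorname{Im}r_j(z)\le0$. The real rational function $r_j$ vanishes at infinity, so

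$$r_j(z)=\sum_l\frac{c_{jl}}{z-w_l},\qquad c_{jl}\ge0,$$

where a residue is shared equally among coincident roots. The behavior at infinity gives $\sum_lc_{jl}=\mu_j$. The identity $\sum_jr_j=\sum_l(z-w_l)^{-1}$ gives $\sum_jc_{jl}=1$.

Given $X_k=j$, the hidden count has the real-stable polynomial $\partial_jp/\mu_j$. Put $\gamma_l=c_{jl}/\mu_j$. The root vector $w^{(j)}$ of this count consists of the zeros of

$$\sum_l\gamma_l\prod_{l'\ne l}(z-w_{l'}).$$

These are the eigenvalues of the compression of $\operatorname{diag}(w)$ to $(\sqrt\gamma)^\perp$. For $1\le h<k$ we have $\operatorname{diag}(w)\preceq w_{h+1}I+\operatorname{diag}((w-w_{h+1})_+)$. The sum of the h largest eigenvalues of the compression is therefore at most

$$hw_{h+1}+\sum_{l\le h}(1-\gamma_l)(w_l-w_{h+1}).$$

Let $\widehat w^{\,l}$ be w with its lth entry deleted. The last display is the sum of the first h entries of the nonincreasing vector $\sum_l\gamma_l\widehat w^{\,l}$. The total sums also agree, so this vector majorizes $w^{(j)}$.

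Since W is symmetric and convex, $W(w^{(j)})\le\sum_l\gamma_lW(\widehat w^{\,l})$. The induction hypothesis now gives

$$\mathbb E\Phi(n\pi_n(i))\le\sum_j\frac{\mu_j}kW(w^{(j)})\le\frac1k\sum_lW(\widehat w^{\,l})=W(w).\qquad\square$$

**Lemma 7.2 (Extremal populations).** *For every probability vector $x\in\mathbb R^k$,*

$$\Psi(x):=\sum_{n=1}^k\mathbb E\varphi\Big(\frac kn\,x(S_n)\Big)\le G_k(k|x|^2-1).$$

*Proof.* Realize $S_n$ as the first n values of a uniform permutation $\sigma$. Since $\mathbb E[x_{\sigma(n)}\mid S_n]=x(S_n)/n$,

$$\Psi(x)=k\,\mathbb E\sum_nx_{\sigma(n)}\log x(S_n)+\log\frac{k^k}{k!}.$$

If x is uniform on a indices, the inner sum is $a^{-1}\log(a!/a^a)$. Thus $\Psi(x)=G_k(k/a-1)$, and the lemma holds with equality for these vectors.

For real $\lambda$, consider a maximizer of $\Psi(x)-\lambda k|x|^2$ on the simplex. Suppose it has two unequal positive entries $c+t$ and $c-t$, and vary t in $[0,c]$. Only subsets containing exactly one of the two indices change their contribution. They pair off into terms of the form

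$$\varphi(z+\beta t)+\varphi(z-\beta t)=2\varphi(z)+\sum_{j\ge1}\frac{(\beta t)^{2j}}{j(2j-1)z^{2j-1}},\qquad z\ge\beta c>0.$$

Each term is strictly convex in $t^2$, whereas $|x|^2$ is affine in $t^2$. So the maximum cannot occur at $0<t<c$. Every maximizer is therefore uniform on its support, and for all x,

$$\Psi(x)-\lambda(k|x|^2-1)\le\max_{0\le t\le k-1}\{G_k(t)-\lambda t\}.$$

Choose $\lambda$ to be a supporting slope of the concave function $G_k$ at $k|x|^2-1$. □

*Proof of Theorem 2.4.* Apply Lemma 7.1 with $\Phi(s)=\varphi(s/(nq_i))$, and sum over n. Lemma 7.2 and (24) give

$$\sum_n\mathbb E\varphi(Z_n(i))\le\Psi(w/\mu_i)\le G_k(d_i).$$

Now (8) and concavity of $G_k$ prove (7). Concavity and $G_k(0)=0$ also give $G_k(T)\le TG_k(1)$ for $T\ge1$. Balanced deterministic counts attain the stated extrema. □

## 8 Consequences and scope

The coefficient $c_k$ can replace the harmonic coefficient in the relative-entropy confidence bound of [14, Corollary 7.6], with the same proof. This asymptotically halves the term involving the estimated deficit. For permutation mixtures on a finite alphabet, Theorem 2.4 gives the exact largest relative entropy at each integer value of $k^{-1}\sum_j\chi^2(\nu_j\|q)$.

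The error term in Theorem 2.1 comes from compactness, and no rate is proved. The absolute constants in Theorem 2.2 are not optimized. We do not determine whether $c_k=G_k(1)$ at each finite degree, or whether (7) extends to all Lorentzian laws. Real stability is used only in Section 7.
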